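# Interpolating Classifiers Make Many Mistakes, Even with Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that learning the kernel cannot give least-squares classification the guarantees of margin methods, unless the kernel holds about as much information as the classifier itself. We construct noiseless problems in $O(\log n)$ dimensions with margin $\gamma$ for the Gaussian kernel, so that the perceptron makes at most $\gamma^{-2}$ mistakes. On these problems, minimum-norm interpolation and ridge regression trained on $n$ points have error arbitrarily close to $1/2$, for every kernel. This remains true when the kernel, the regularization and the training subset are chosen by an arbitrary procedure with access to the labels, provided that the choice takes fewer than $\gamma^{-2}n^{-o(1)}$ bits. The threshold is sharp up to the factor $n^{o(1)}$: with $\gamma^{-2}\log_2(n+1)$ bits, minimum-norm interpolation attains error $1/(\gamma^2n)$.

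## 1 Introduction

Whether anything is lost by fitting class labels with a squared loss is an old question. Experiments suggest that little is (Rifkin et al., 2003; Shankar et al., 2020; Hui and Belkin, 2021). Liang and Recht (2021) gave this view theoretical support. They proved that the minimum-norm interpolating classifier (MNIC) and regularized least-squares classification (RLSC) obey mistake bounds of the same form as the perceptron's, with the norm of the interpolant in place of the inverse margin.

For a given kernel, that norm can far exceed the inverse margin. This does not settle the comparison, because nobody is obliged to use the same kernel with both losses. Practitioners cross-validate bandwidths, learn metrics, and train feature maps before they solve the least-squares problem. The real case for the squared loss is that a modest amount of such tuning should make up for any defect of the loss.

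We determine how much tuning is needed in the worst case. The learner may choose its kernel in any way whatsoever, and we charge only for the information that the choice carries about the target. For problems of margin $\gamma$, there is a threshold at $\gamma^{-2}$ bits, up to a factor $n^{o(1)}$. Above it, MNIC matches the guarantee of the support vector machine (SVM). Below it, least squares can be no better than a coin flip. Since about $\gamma^{-2}$ bits suffice to record an entire run of the perceptron, least squares becomes useful only when the tuning stage has the capacity to solve the problem alone.

For example, there is a problem on which the Gaussian SVM has error at most $n^{-0.01}$, while least squares has error at least $0.49$ with every learned kernel that has $n^{0.98}$ floating-point parameters.

A classifier with a learned kernel is nonlinear in the labels, and we judge it only by its sign. The usual dimension arguments therefore do not apply. Our proof first uses an uncertainty principle to show that no fixed weighting of the labels can isolate the part of the target that matters at a test point. An entropy argument then shows that a little information cannot repair this at many test points at once.

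## 2 Related Work

The closest work is that of Liang and Recht (2021), who compare their bounds to the margin bounds of Novikoff (1962) and Vapnik (1998). Muthukumar et al. (2021) and Kaushik et al. (2023) identify overparametrized models in which MNIC and the SVM coincide. Paccolat et al. (2020) argue, through scaling heuristics and experiments, that the SVM with an isotropic kernel avoids a curse of dimensionality that kernel regression suffers. Our targets are built from parallel stripes, as theirs are.

Lower bounds for all linear estimators are classical in regression (Donoho and Johnstone, 1998), and Kamath et al. (2020) give general lower bounds for kernel methods through approximate dimension. A large squared error says nothing about signs, however. Bounds on the dimension needed to represent signs (Ben-David et al., 2002) apply to the SVM as well, so they cannot separate the two losses. The lower bounds of Daniely et al. (2014) also cover the hinge loss, and they rely on adversarial noise.

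Dagan and Feldman (2020) prove that non-adaptive statistical query algorithms need exponential resources to beat chance on large-margin problems. Their input distribution depends on the target, and access to unlabeled data removes the obstacle (Daniely and Feldman, 2019). Our learner knows the input distribution, may use arbitrarily large weights, and may adapt to the labels. We know of no earlier separation between the two losses that allows arbitrary learned kernels.

Several ingredients are borrowed. We measure adaptivity by mutual information, following Russo and Zou (2016). Within each cluster, our targets are random versions of the highly sensitive polynomial threshold functions of Gotsman and Linial (1994). Appendix B combines the uncertainty principle of Donoho and Stark (1989), the separation of large from small weights used by Servedio (2007), and the device of multiplying by a function that vanishes on an exceptional set (Aspnes et al., 1994). The leverage estimate in Section 4 follows Cohen et al. (2015).

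## 3 A Mistake Lower Bound for Learned Kernels

Let $K(x,x')=\exp(-\|x-x'\|^2/2)$. A target $h$ with values in $\{\pm1\}$ has *margin $\gamma$* under a distribution $P$ if some $f$ with $\|f\|_K\le1/\gamma$ satisfies $h(x)f(x)\ge1$ on the support of $P$. The perceptron then makes at most $\gamma^{-2}$ mistakes, and the hard-margin SVM has expected error at most $\gamma^{-2}/(n+1)$ (Novikoff, 1962; Vapnik, 1998).

Let $h$ be random, let $X=(x_1,\dots,x_n)$ be an independent i.i.d. sample from $P$, and put $y_i=h(x_i)$. A *tuned least-squares classifier* first produces a parameter $\theta$ from $(X,h)$ by any randomized procedure. At a fresh point $x\sim P$ it predicts
$$
\widehat y(x)=\operatorname{sgn}\Big(a_0(x,X,\theta)+\sum_{i=1}^n a_i(x,X,\theta)\,y_i\Big),
$$
where the $a_i$ are arbitrary measurable functions and $\operatorname{sgn}0=-1$. Its *cost* is the mutual information $I(\theta;h\mid X)$. Logarithms are natural unless marked otherwise.

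MNIC and RLSC with a kernel $K_\theta$ have this form, since their score is $K_\theta(x,X)(K_\theta(X,X)+\lambda_\theta I)^{+}y$. So do their Polyak averages, and so does early-stopped kernel gradient descent on the squared loss. The parameter may hold cross-validated hyperparameters, a learned metric, a subset of the sample, or the hidden weights of a network whose last layer is fit by least squares. Choices that ignore the labels are free, and a choice stored in $b$ bits costs at most $b\log2$.

**The generative model.** Fix integers $M,k\ge2$ and $N\ge1$. An input is a uniformly random pair $(j,u)\in[N]\times\{0,1\}^k$, and $j$ is called its *cluster*. We place it at $(j\Lambda,u/\sqrt k)\in\mathbb R^{k+1}$, for a large spacing $\Lambda$.

Let $\eta=M^{-10}$, and let $\lambda$ be the distribution on $\mathbb Z$ with $\lambda(z)\propto\operatorname{sinc}^4(\eta z/4)$, where $\operatorname{sinc}t=(\sin t)/t$. It is symmetric and has finite variance. By Poisson summation, its characteristic function vanishes for $\eta\le|\xi|\le\pi$. Put
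$$
R=\max\{\eta^{-1},\sqrt{k\operatorname{Var}\lambda}\},\qquad D=\lceil kM^3R\rceil,\qquad p(z)=\min\{1,M^3R/|z|\}.
$$
The target is drawn independently in each cluster $j$, as follows.

1. Draw $w_j\sim\lambda^{\otimes k}$. The input $(j,u)$ belongs to the *cell* $(j,\langle w_j,u\rangle)$.
2. Draw a set $\mathcal A_j$ that contains each integer $z\in[-D,D]$ independently with probability $p(z)$. Let $q=\lceil M\,\mathbb E|\mathcal A_j|\rceil$. If $\|w_j\|_1\le D$ and $|\mathcal A_j|\le q$, the cells $(j,z)$ with $z\in\mathcal A_j$ are *live*. Otherwise the cluster has no live cells.
3. Give each live cell $c$ an independent uniform sign $\sigma_c$. Set $h=\sigma_c$ on each live cell $c$, and $h=-1$ elsewhere.

By the inequalities of Markov and Chebyshev, each fixed input lies in a live cell with probability at least $1-3/M$. Yet a cluster has only $O_M(\sqrt k\log k)$ live cells, so on each cluster $h$ is the sign of a polynomial of low degree. This gives a margin.

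**Lemma 3.1.** *Let $\Gamma=\exp(C_M\sqrt k\log^2k)$, where $C_M$ is a suitable constant depending only on $M$. If $\Lambda$ is large enough, every target of the model has margin $(N\Gamma)^{-1/2}$.*

Call a list of binary strings *cover-free* if, for each string and any three others, some coordinate equals $1$ in the first and $0$ in the other three. The next lemma is the core of the paper.

**Lemma 3.2.** *For every $\varepsilon>0$ there are $M$ and $C'$ such that the following holds for all large $n$, all $N\le n$ and all $k$. Fix $n$ training inputs, and one test input $x'_l$ in each cluster $l$, such that their $n+N$ strings are cover-free. Let $\theta$ be produced from $h$, with*
$$
I(\theta;h)+1\le N/\log^{C'}n .
$$
*Let $F_1,\dots,F_N$ be affine functions of the training labels whose coefficients are functions of $\theta$. Then*
$$
\frac1N\sum_{l=1}^N\mathbb E\big[h(x_l')\operatorname{sgn}F_l\big]\le\varepsilon .
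$$

Lemma 3.2 is proved in the next section, and Lemma 3.1 in Appendix C. They give the main result at once.

**Theorem 3.3.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $n$ be sufficiently large, put*
$$
\Delta=\exp\big(C\sqrt{\log n}\,(\log\log n)^2\big)=n^{o(1)},
$$
*and let $\Delta\le\gamma^{-2}\le n$. There are a distribution $P$ in $O(\log n)$ dimensions and a random target $h$, always of margin $\gamma$, such that every tuned least-squares classifier of cost at most $\gamma^{-2}/\Delta$, trained on at most $n$ points, satisfies*
$$
\mathbb P\big[\widehat y(x)\ne h(x)\big]\ge\frac12-\varepsilon .
$$

**Proof.** It suffices to prove the bound $\frac12-2\varepsilon$ for $\varepsilon<1$. Take $M,C'$ from Lemma 3.2, and put $k=\lceil100\log n\rceil$ and $N=\lfloor\gamma^{-2}/\Gamma\rfloor$. Choose $C$ so that $\Delta\ge4\varepsilon^{-1}\Gamma\log^{C'}n$. Lemma 3.1 gives margin $\gamma$. We may assume that there are exactly $n$ training points, since ignored points do not change the cost.

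Draw one uniform test input in each cluster, independently of everything else. The $n+N$ strings fail to be cover-free with probability at most $(2n)^4(15/16)^k\le16/n^2$. By Markov's inequality, with probability at least $1-\varepsilon$ the realized design $X_0$ satisfies
$$
I(\theta;h\mid X=X_0)+1\le\frac{2}{\varepsilon\gamma^2\Delta}\le\frac N{\log^{C'}n}.
$$
When both conditions hold, apply Lemma 3.2 conditionally on all the inputs. This gives $\mathbb E[h(x)\widehat y(x)]\le2\varepsilon+16/n^2$. The error probability is $\frac12(1-\mathbb E[h(x)\widehat y(x)])$. ∎

Summing over sample sizes gives the online counterpart.

**Corollary 3.4.** *Present $n$ i.i.d. points from the problem of Theorem 3.3 one at a time. Suppose that each label is predicted by a tuned least-squares classifier of cost at most $\gamma^{-2}/\Delta$, trained on the earlier points. The kernel may be learned afresh before every round. Then the expected number of mistakes is at least $(\frac12-\varepsilon)n$, while the perceptron makes at most $\gamma^{-2}$.*

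Three choices of parameters illustrate the theorem.

- With $\gamma^{-2}=\Delta$, the SVM has error $n^{-1+o(1)}$, while every kernel chosen without the labels leaves MNIC and RLSC at chance.
- With $\gamma^{-2}=n^{0.99}$, we obtain the example of the introduction.
- For any fixed $\delta>0$, a classifier of cost $\gamma^{-2+\delta}$ needs $\exp(\log^{2-o(1)}(1/\gamma))$ examples to beat chance by a constant. No polynomial in $1/\gamma$ suffices.

## 4 Proof of Lemma 3.2: Spikes, Residuals, and Entropy

A fixed score can predict a test label only by putting a noticeable share of its weight on the test cell, and we first rule out such spikes. This is not enough once $\theta$ is informative. For instance, the value of $\sum_c\sigma_c$ is cheap to reveal, and it turns each sign into an affine function of the others. We therefore study the *residual* of a score after a few other scores have been projected out.

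Let $\kappa$ be the absolute constant of Proposition A.2. Choose $m$ with $(1-\kappa)^m\le\varepsilon/4$, then $\tau\in(0,\frac12]$ with $84m\tau/\kappa^2\le\varepsilon/4$, and then $M\ge12/\varepsilon$ large in terms of $m$ and $\tau$. Put $C'=3m+1$ and $b=I(\theta;h)$. Terms written $o(1)$ tend to zero with $n$ at a rate that depends only on $\varepsilon$.

Let $c_l$ be the cell of $x'_l$, and let $U_0$ be the set of live cells. Obtain $U_{t+1}$ from $U_t$ by keeping each cell with probability $\tau$, using fresh independent coins. For $a\in\mathbb R^n$, let
$$
\mu_a(c)=\sum_{i:\,x_i\in c}a_i
$$
be the total weight of the training points in the cell $c$.

**No fixed weights have a spike.** The following lemma is proved in Appendix B.

**Lemma 4.1.** *Fix $a\in\mathbb R^n$ and a cluster $l$. With an absolute implied constant,*
$$
\mathbb P\Big[\mu_a(c_l)\ne0\ \text{ and }\ \sum_{z\in\mathbb Z}p(z)\min\Big\{1,\frac{\mu_a(l,z)^2}{\mu_a(c_l)^2}\Big\}\le M\Big]=O(1/M).
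$$

It implies that, for every fixed $a$, every $l$ and every $t\le m$,
$$
\mathbb P\Big[c_l\in U_t\ \text{ and }\ \mu_a(c_l)^2>\frac\tau3\sum_{z:\,(l,z)\in U_t}\mu_a(l,z)^2\Big]\le\tau^{m+1}.\tag{4.1}
$$
Indeed, condition on $w_l$. We may assume that $\|w_l\|_1\le D$ and $\mu_a(c_l)\ne0$, and, at a price of $O(1/M)$, that the sum in Lemma 4.1 exceeds $M$. Then $\mu_a(l,\cdot)$ is supported in $[-D,D]$. Unless cluster $l$ has no live cells, its part of $U_t$ coincides with a set $U'$ that contains each $z\in[-D,D]$ independently with probability $\tau^tp(z)$. The event in (4.1) forces
$$
\sum_{z\in U'}\min\{1,\mu_a(l,z)^2/\mu_a(c_l)^2\}<3/\tau .
$$
This is a sum of independent $[0,1]$-valued variables with mean at least $\tau^mM$. For large $M$, Chebyshev's inequality bounds the probability by $4/(\tau^mM)$, and (4.1) follows.

**Revealing the signs in rounds.** We will guess $\operatorname{sgn}F_l$ while $\sigma_{c_l}$ is still hidden. At the start of round $t\in\{0,\dots,m-1\}$ we have a $\sigma$-field $\mathcal G_t$. It determines $\theta$, all the $w_j$, the sets $U_0,\dots,U_t$, the signs outside $U_t$, and a set $L_t\subseteq\{l:c_l\in U_t\}$ of undecided indices. Initially $\mathcal G_0$ is generated by $\theta$ and all the $(w_j,\mathcal A_j)$, and $L_0=\{l:c_l\in U_0\}$.

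Let $a^{(l)}\in\mathbb R^n$ be the coefficient vector of $F_l$. In round $t$, let $A_l$ and $\sigma$ be the restrictions to $U_t$ of $\mu_{a^{(l)}}$ and of the signs. Then
$$
F_l=\phi_l+\langle A_l,\sigma\rangle,
$$
where $\phi_l$ and $A_l$ are $\mathcal G_t$-measurable. Using fresh randomness, draw a list $T$ of
$$
s=s_t=\lceil(b+1)\log^{3t+1}n\rceil
$$
independent uniform elements of $L_t$. The list is empty if $L_t$ is. Let $V=\operatorname{span}\{A_i:i\in T\}$, with orthogonal projection $\Pi_V$, and put
$$
\widetilde A_l=A_l-\Pi_VA_l,\qquad r_l=\|\widetilde A_l\|.
$$
Now draw $U_{t+1}$. For $l\in L_t$, define the estimate
$$
\widehat F_l=\phi_l+\langle A_l,\Pi_V\sigma\rangle+\frac1{1-\tau}\sum_{c\in U_t\setminus U_{t+1}}\widetilde A_l(c)\,\sigma_c .
$$
Our guess is $d_l=\operatorname{sgn}\widehat F_l$ if $|\widehat F_l|\ge\kappa r_l/2$, and $d_l=0$ otherwise. Let $\mathcal G_{t+1}$ be generated by $\mathcal G_t$, $T$, $U_{t+1}$, the signs on $U_t\setminus U_{t+1}$, and the guesses. Put
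$$
L_t'=\{l\in L_t:c_l\in U_{t+1}\},\qquad L_{t+1}=\{l\in L_t':d_l=0\}.
$$

**The guesses reveal little.** Let
$$
b_t=\mathbb E|U_t|\log2-H\big((\sigma_c)_{c\in U_t}\mid\mathcal G_t\big).
$$
This is the expected relative entropy, with respect to the uniform distribution, of the conditional law of the hidden signs. Since $\theta$ depends on the model only through $h$, we have $b_0\le b$.

Given $\mathcal G_t$, the pair $(T,U_{t+1})$ is independent of the signs. Revealing a sign lowers the conditional entropy by at most $\log2$. So neither of these steps increases $b_t$. After them, the guesses are determined by the signs, in $\{-,0,+\}$, of at most $2N$ affine functions of $\Pi_V\sigma$. An arrangement of $2N$ hyperplanes in dimension at most $s$ has at most $\sum_{i\le s}2^i\binom{2N}i\le(4N+1)^s$ faces. Hence $b_{t+1}\le b_t+s_t\log(4N+1)$. By induction, for large $n$,
$$
b_t+1\le(b+1)\log^{3t}n .
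$$
By the choice of $C'$, for all $t<m$,
$$
\frac{b_t+1}{s_t}=o(1),\qquad\frac{b_{t+1}}N=o(1),\qquad\frac{s_t\log(N+1)}N=o(1).\tag{4.2}
$$
The cells $c_l$ are distinct. Proposition A.1, applied conditionally on $\mathcal G_{t+1}$, and Jensen's inequality therefore give
$$
\mathbb E\sum_{l\in L_t'}d_l\,\sigma_{c_l}\le\sqrt{2Nb_{t+1}}=o(N).\tag{4.3}
$$

**Many scores are large.** Call $l\in L_t$ *large* if $|F_l|\ge\kappa r_l$. Condition on $\mathcal G_t$ with $L_t$ nonempty, and let $\beta$ be the relative entropy of the conditional law of $\sigma$. Append one more uniform element of $L_t$ to $T$.

Among these $s+1$ indices, count those $i$ for which $|F_i|$ is at least $\kappa$ times the distance from $A_i$ to the span of the other $s$ vectors. By Propositions A.1 and A.2, for large $n$ this count is less than $\kappa(s+1)$ with probability at most $2(\beta+1)/(\kappa s)$. The indices are exchangeable, so the appended one is large with probability at least $\kappa-2(\beta+1)/s$. Multiplying by $|L_t|\le N$, averaging, and using (4.2), we obtain
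$$
\mathbb E\,\#\{\text{large indices}\}\ge\kappa\,\mathbb E|L_t|-o(N).\tag{4.4}
$$

**Few residuals have a spike.** Call $l\in[N]$ *spiked* if $c_l\in U_t$ and $\widetilde A_l(c_l)^2>\tau r_l^2$. We claim that
$$
\mathbb E\,\#\{\text{spiked indices}\}\le(\tau^{m+1}+o(1))N.\tag{4.5}
$$
The weights that produce $\widetilde A_l$ depend on cluster $l$, so (4.1) does not apply directly. We compare them with weights computed from half of the other clusters.

Independently of everything else, draw $l\in[N]$ uniformly, and then a uniform set $J\subseteq[N]\setminus\{l\}$ of size $\lfloor N/2\rfloor$. Write $\|\cdot\|_J$ and $\|\cdot\|_l$ for Euclidean norms over the cells of $U_t$ in the indicated clusters. Let $\zeta$ be the least-norm minimizer of $\|A_l-\sum_{i\in T}\zeta_iA_i\|_J$, and set
$$
G=A_l-\sum_{i\in T}\zeta_iA_i,\qquad a=a^{(l)}-\sum_{i\in T}\zeta_ia^{(i)} .
$$
Then $G$ is the restriction of $\mu_a$ to $U_t$. The difference $v=G-\widetilde A_l$ lies in $V$. Minimality gives $\|G\|_J\le\|\widetilde A_l\|_J\le r_l$, so $\|v\|_J\le2r_l$.

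Restrict $V$ to the clusters in $J^+=J\cup\{l\}$, and consider the orthogonal projection onto this restricted space. Let $\pi_j$ be the trace of its diagonal block for cluster $j$. Then $\sum_{j\in J^+}\pi_j\le s$ and $\|v\|_l^2\le\pi_l\|v\|_{J^+}^2$. Given $J^+$ and $V$, the index $l$ is uniform in $J^+$, so $\mathbb E\pi_l\le2s/N=o(1)$. With probability $1-o(1)$ we thus have $\pi_l\le\tau/100$, and then
$$
\|v\|_l^2\le\frac{\pi_l}{1-\pi_l}\|v\|_J^2\le\frac\tau{16}r_l^2 .
$$
If $l$ is also spiked, it follows that $|G(c_l)|>\frac34\sqrt\tau\,r_l$ and $\|G\|_l\le\frac54r_l$. So the event in (4.1) occurs for the weights $a$.

It remains to show that $a$ is almost independent of cluster $l$. Let $\omega_j$ consist of $w_j$ and the part of $U_t$ in cluster $j$. The $\omega_j$ are independent, and
$$
I(\omega_1,\dots,\omega_N;\theta,T)\le b+s\log(N+1).
$$
Expand the left side by the chain rule along a uniformly random ordering of the clusters. By independence, the $i$th term is the information between the $i$th cluster and the tuple formed by $\theta$, $T$ and the earlier clusters. Its average over orderings is nondecreasing in $i$. Taking $i=\lfloor N/2\rfloor+1$ gives
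$$
I(\omega_l;\theta,T,\omega_J\mid l,J)\le\frac{2(b+s\log(N+1))}N=o(1).
$$
The vector $a$ is a function of $(l,J,\theta,T,\omega_J)$, and the event in (4.1) is determined by $(l,a,\omega_l)$. By Pinsker's inequality and (4.1), that event has probability at most $\tau^{m+1}+o(1)$. This proves (4.5).

**Adding up the rounds.** Call $l\in L_t'$ *inaccurate* if $|F_l-\widehat F_l|>\kappa r_l/3$. If $l\in L_t'$ is accurate, then $d_l\in\{0,\operatorname{sgn}F_l\}$, and $d_l\ne0$ whenever $l$ is large. Both statements also hold when $r_l=0$, since then $\widehat F_l=F_l$. We have
$$
F_l-\widehat F_l=\sum_{c\in U_t}\widetilde A_l(c)\,\sigma_c\,\frac{\mathbf 1\{c\in U_{t+1}\}-\tau}{1-\tau}.
$$
Condition on $\mathcal G_t$, on $T$, on all the signs, and on $c_l\in U_{t+1}$. The second moment of this sum is then at most $\widetilde A_l(c_l)^2+2\tau r_l^2$. An index that is not spiked is therefore inaccurate with probability at most $27\tau/\kappa^2$.

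Define
$$
\ell_t=\frac{\mathbb E|L_t|}{\tau^tN},\qquad
\alpha_t=\frac{\mathbb E\sum_{l\in L_t}\sigma_{c_l}\operatorname{sgn}F_l}{\tau^tN},\qquad
e_t=\frac{\mathbb E\,\#\{\text{inaccurate indices}\}}{\tau^{t+1}N}.
$$
Then $\alpha_t\le\ell_t\le1$, and (4.5) gives $e_t\le28\tau/\kappa^2+o(1)$.

Each $l\in L_t$ enters $L_t'$ with probability $\tau$, independently of $\mathcal G_t$, $T$ and the signs. Every index in $L_{t+1}$ is inaccurate or is not large, so (4.4) gives
$$
\ell_{t+1}\le(1-\kappa)\ell_t+e_t+o(1).
$$
Every accurate index in $L_t'\setminus L_{t+1}$ has $\operatorname{sgn}F_l=d_l$, so (4.3) gives
$$
\alpha_t\le\alpha_{t+1}+2e_t+o(1).
$$
Iterating both inequalities and using $\alpha_m\le\ell_m$, we find
$$
\alpha_0\le(1-\kappa)^m+3\sum_{t<m}e_t+o(1)\le\varepsilon/2+o(1).
$$
Finally, $h(x_l')=\sigma_{c_l}$ for $l\in L_0$, and $\mathbb P[l\notin L_0]\le3/M\le\varepsilon/4$. This proves Lemma 3.2. ∎

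## 5 A Matching Upper Bound

The cost in Theorem 3.3 cannot be raised by more than a factor $n^{o(1)}$. This follows from the online maximum-margin algorithm of Li and Long (2002), whose short analysis we include.

**Proposition 5.1.** *For every $P$ and every random target of margin $\gamma$, there is a tuned least-squares classifier with cost at most $\gamma^{-2}\log(n+1)$ and error at most $\gamma^{-2}/(n+1)$. It is MNIC with the kernel $K$, applied to a subset of the sample.*

**Proof.** For a set $W$ of indices, let $f_W$ minimize $\|f\|_K$ subject to $y_if(x_i)\ge1$ for $i\in W$. Start with $W$ empty and pass through the data, adding $i$ to $W$ whenever $f_W$ misclassifies $x_i$. Let $W'$ be the enlarged set. Since $f_W$ is the projection of $0$ onto a convex set that contains $f_{W'}$,
$$
\|f_{W'}\|_K^2-\|f_W\|_K^2\ge\|f_{W'}-f_W\|_K^2\ge\big(f_{W'}(x_i)-f_W(x_i)\big)^2\ge1 .
$$
Hence there are at most $\gamma^{-2}$ mistakes on any sequence from the support of $P$. Stopping at a uniformly random time in $\{0,\dots,n\}$ gives the stated error.

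Let $\theta\subseteq W$ be the set of active constraints at that time. By the optimality conditions, $f_W$ is the minimum-norm interpolant of the examples in $\theta$. There are at most $(n+1)^{1/\gamma^2}$ possible sets $\theta$. ∎

## 6 Conclusions and Future Work

The mistake bounds for MNIC and for the perceptron look alike, but no choice of kernel turns the first into the second. Learning the kernel does not do so either, until the kernel has the capacity to store the answer. The SVM is MNIC applied to its support vectors, and in the worst case no substantially cheaper use of the labels can replace the selection of those vectors.

The result is a worst-case asymptotic statement with large constants, so it does not contradict the good performance of least squares on benchmarks. It does show that a large margin cannot by itself explain that performance. Which further property of real data does? It would also be interesting to know whether $\Delta$ can be made polylogarithmic in $n$ while keeping the error near $1/2$.

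## A Probabilistic Tools

The first proposition is standard.

**Proposition A.1.** *Let $\sigma$ be a random sign vector whose law has relative entropy $\beta$ with respect to the uniform distribution. If an event $\mathcal E$ has uniform probability at most $e^{-r}$, where $r>0$, then $\mathbb P[\sigma\in\mathcal E]\le(\beta+1)/r$. For every fixed vector $d$, $\mathbb E\langle d,\sigma\rangle\le\|d\|\sqrt{2\beta}$.*

**Proof.** Apply the variational inequality $\mathbb Ef\le\beta+\log\mathbb E_{\rm unif}e^f$ to $f=r\mathbf 1_{\mathcal E}$ and to $f=t\langle d,\sigma\rangle$. In the second case, bound the last term by $t^2\|d\|^2/2$ and optimize over $t>0$. ∎

We also use Corollary 2.4 of Rudelson and Vershynin (2013), in the following form. There is an absolute constant $c_1>0$ such that, for a uniform sign vector $\sigma$, an orthogonal projection $\Pi$ of rank $r$, and any fixed vector $y$,
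$$
\mathbb P\big[\|\Pi\sigma-y\|<\tfrac12\sqrt r\big]\le2e^{-c_1r}.\tag{A.1}
$$

**Proposition A.2.** *There is an absolute constant $\kappa\in(0,1/6)$ with the following property. Let $A_1,\dots,A_s$ be vectors, let $\phi_1,\dots,\phi_s$ be real numbers, and let $r_i$ be the distance from $A_i$ to the span of the other vectors. For a uniform sign vector $\sigma$,*
$$
\mathbb P\Big[\#\{i:|\phi_i+\langle A_i,\sigma\rangle|\ge\kappa r_i\}<\kappa s\Big]\le2e^{-\kappa s}.
$$

**Proof.** On this event there is a set $S$ of more than $(1-\kappa)s$ indices such that $|\phi_i+\langle A_i,\sigma\rangle|<\kappa r_i$ for all $i\in S$. In particular, $r_i>0$ on $S$. There are at most $(e/\kappa)^{\kappa s}$ candidates for $S$. Fix one, and let $W$ be the matrix with rows $A_i/r_i$ for $i\in S$.

The $i$th diagonal entry of $(WW^\top)^{-1}$ is the inverse squared distance from row $i$ to the span of the other rows, which is at most $1$. Hence $\operatorname{tr}(WW^\top)^{-1}\le|S|$. This is the negative second moment argument of Tao and Vu (2010). It follows that at least $|S|/2\ge s/4$ singular values of $W$ are at least $1/\sqrt2$.

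Let $\Pi$ project onto the corresponding right singular vectors. The inequalities on $S$ give $\|W\sigma+(\phi_i/r_i)_{i\in S}\|<\kappa\sqrt s$. Hence $\|\Pi\sigma-y\|<\kappa\sqrt{2s}<\sqrt s/4$ for a fixed vector $y$. By (A.1), this has probability at most $2e^{-c_1s/4}$. A union bound finishes the proof when $\kappa$ is small enough. ∎

## B Proof of Lemma 4.1

We may assume that $M$ exceeds an absolute constant. Discard the training points outside cluster $l$, and number the rest so that $|a_1|\ge|a_2|\ge\cdots$. Let $Z_i=\langle w_l,u_i\rangle$, where $u_i$ is the string of the $i$th point and $u_0$ is that of the test input. Then $\mathbb EZ_i^2\le R^2$. Write
$$
\mu(z)=\mu_a(l,z)=\sum_{i\ge1}a_i\mathbf 1\{Z_i=z\}.
$$
Norms are those of $\ell_2(\mathbb Z)$ unless marked otherwise, and $\Pi_r$ is the orthogonal projection onto the frequencies $[-r,r]$.

Because the strings are cover-free, for each $i$ and any three other indices, $Z_i$ has a summand of law $\lambda$ that does not occur in the other three variables. This has two consequences.

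- **(a)** For $i\ne j$ and any $z$, we have $\mathbb P[Z_i-Z_j=z]\le\max\lambda\le\eta$, by Fourier inversion.
- **(b)** If $f\in\ell_2(\mathbb Z)$ and $\Pi_\eta f=0$, then $\lambda*f=0$. So, for every $z$, the variable $f(z-Z_i)$ has mean zero given any three other $Z_j$.

Call the indices $1,\dots,2M$ the *head* and the later ones the *tail*. If the tail has no nonzero weight, (a) gives $\mathbb P[\mu(Z_0)\ne0]\le2M\eta$, and we are done. Otherwise rescale so that $\sum_{i>2M}a_i^2=1$, and let $\rho=|a_{2M+1}|$. Let $\mu'$ be the tail's contribution to $\mu$. Its high-frequency part is
$$
\nu=\mu'-\Pi_\eta\mu'=\sum_{i>2M}a_i\,v(\cdot-Z_i),\qquad v=\delta_0-\Pi_\eta\delta_0 .
$$
Here $v$ is even, $v*v=v$, $\|v\|^2=v(0)=1-\eta/\pi$, and $\sum_{z\ne0}v(z)^2\le\eta$.

**The high frequencies behave like noise.** Each of the following statements fails with probability $O(1/M)$.

1. The values $Z_0,\dots,Z_{2M}$ are distinct and lie in $[-MR,MR]$.
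2. $|\nu(Z_i)|\le M^{-4}$ for $0\le i\le2M$.
3. $\|\Pi_{3\eta}\nu\|^2\le M^{-9}$.
4. $\frac34\le\|\nu\|^2\le2$ and $\sum_{|z|>MR}\nu(z)^2\le\frac14$.
5. $\|\nu\|_4^4\le M(\rho^2+3\eta)$.

Statement 1 follows from (a) and Chebyshev's inequality. For the others we expand moments. By (b), every term in which some tail index occurs exactly once has mean zero. Bounding the remaining terms by (a) gives
$$
\mathbb E\,\nu(Z_i)^2\le\eta\quad(0\le i\le2M),\qquad
\mathbb E\|\Pi_{3\eta}\nu\|^2=\|\Pi_{3\eta}v\|^2\le\eta,
$$
$$
\mathbb E\big(\|\nu\|^2-v(0)\big)^2=\mathbb E\Big(\sum_{i\ne j}a_ia_jv(Z_i-Z_j)\Big)^2\le2\eta,\qquad
\mathbb E\sum_{|z|>MR}\nu(z)^2\le M^{-2}+\eta,
$$
$$
\mathbb E\|\nu\|_4^4=\|v\|_4^4\sum_ia_i^4+3\sum_{i\ne j}a_i^2a_j^2\,\mathbb E\sum_zv(z-Z_i)^2v(z-Z_j)^2\le\rho^2+3\eta,
$$
where the sums over $i$ and $j$ run over the tail. Since $\eta=M^{-10}$, Markov's inequality gives statements 2–5.

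Assume now that all five statements hold, that $Y=|\mu(Z_0)|>0$, and that
$$
\sum_zp(z)\min\{1,\mu(z)^2/Y^2\}\le M.\tag{B.1}
$$
We derive a contradiction.

**Removing the distant large values.** Put $R'=M^3R$. Split the finite set $\{z:|\mu(z)|\ge Y\}$ into the part $B_0$ inside $[-R',R']$ and the part $B_1$ outside. By (B.1),
$$
|B_0|\le M,\qquad\sum_{z\in B_1}1/|z|\le M/R'.
$$
Define
$$
Q(z)=\operatorname{sinc}(z/R')\prod_{z'\in B_1}\cos\frac{\pi z}{2z'} .
$$
Then $Q$ vanishes on $B_1$, and $Q^2\le p\le1$. Moreover, $Q$ is the characteristic function of a symmetric random variable bounded in absolute value by $(1+\pi M/2)/R'\le2/(M^2R)\le\eta$. Hence $Q\ge1-2/M\ge\frac12$ on $[-MR,MR]$, and multiplication by $Q$ moves frequencies by at most $\eta$.

Let $S=B_0\cup\{Z_1,\dots,Z_{2M}\}$, so that $|S|\le3M$. Outside $S$ we have $\mu'=\mu$, and (B.1) gives
$$
\|Q\mu'\mathbf 1_{S^c}\|\le\sqrt M\,Y.\tag{B.2}
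$$

**The low frequencies are small.** Let $g=Q\,\Pi_\eta\mu'$, so that $Q\mu'=g+Q\nu$. The frequencies of $g$ lie in $[-2\eta,2\eta]$. By Cauchy–Schwarz,
$$
\|g\|_\infty\le\sqrt\eta\,\|g\|=M^{-5}\|g\|.
$$
The frequencies of $Qg$ lie in $[-3\eta,3\eta]$. Using (B.2) and statements 3 and 4, we get
$$
\begin{aligned}
\|g\|^2&=\langle g,Q\mu'\mathbf 1_{S^c}\rangle+\langle g\mathbf 1_S,g+Q\nu\rangle-\langle Qg,\Pi_{3\eta}\nu\rangle\\
&\le\|g\|\Big(\sqrt M\,Y+\sqrt{3M}\,M^{-5}\big(\|g\|+\sqrt2\big)+M^{-9/2}\Big).
\end{aligned}
$$
Therefore $\|g\|\le2\sqrt M\,Y+M^{-4}$. By statements 1 and 2,
$$
|\mu'(Z_i)|\le2\big(M^{-5}\|g\|+M^{-4}\big)\qquad(0\le i\le2M).
$$
Statement 1 also gives $|\mu'(Z_0)|=Y$. Combining these bounds, for large $M$,
$$
Y\le3M^{-4},\qquad\|g\|\le M^{-3},\qquad|\mu'(Z_i)|\le3M^{-4}\quad(1\le i\le2M).\tag{B.3}
$$

**The contradiction.** Suppose first that $\rho\ge M^{-3}$. Every head weight then has absolute value at least $M^{-3}$, so by statement 1 and (B.3),
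$$
|\mu(Z_i)|=|a_i+\mu'(Z_i)|\ge M^{-3}-3M^{-4}\ge Y\qquad(1\le i\le2M).
$$
This puts $2M$ distinct points in $B_0$, which is impossible.

Suppose instead that $\rho<M^{-3}$. Statement 5 gives $\|\nu\mathbf 1_S\|^2\le\sqrt{3M}\,\|\nu\|_4^2\le3M^{-2}$. By (B.2) and (B.3),
$$
\|Q\nu\mathbf 1_{S^c}\|\le\sqrt M\,Y+\|g\|\le2M^{-3}.
$$
Hence $\|Q\nu\|^2=O(M^{-2})$. But $Q\ge\frac12$ on $[-MR,MR]$, so statement 4 gives $\|Q\nu\|^2\ge\frac18$. This is impossible for large $M$. ∎

## C Proof of Lemma 3.1

For each cluster $j$, define the polynomial
$$
g_j(u)=-\prod_z\Big(4(\langle w_j,u\rangle-z)^2-1\Big),
$$
where the product runs over the live cells $(j,z)$ with sign $+1$. For $u\in\{0,1\}^k$, a factor equals $-1$ if $\langle w_j,u\rangle=z$, and is at least $3$ otherwise. Hence $h(j,u)g_j(u)\ge1$, also when the product is empty. As a polynomial in $x=u/\sqrt k$, the function $g_j$ has degree at most $2q$, and its coefficients have $\ell_1$ norm at most $(17kD^2)^q$.

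The functions $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$ are orthonormal in the Gaussian RKHS, and translations preserve its norm. So the function
$$
f_j(t,x)=4\,g_j(\sqrt k\,x)\exp\Big(-\frac{(t-j\Lambda)^2+\|x\|^2}2\Big)
$$
satisfies $\|f_j\|_K^2\le16\,(2q)!\,(17kD^2)^{2q}$. On cluster $j$ we have $\|x\|\le1$, and hence $hf_j\ge4e^{-1/2}>2$.

As $\Lambda\to\infty$, each $f_j$ tends to zero on the other clusters, and $\langle f_j,f_{j'}\rangle_K\to0$ for $j\ne j'$ by the Riemann–Lebesgue lemma. Only finitely many polynomials $g_j$ can occur. So for one sufficiently large $\Lambda$, the sum $f=\sum_jf_j$ always satisfies $hf\ge1$ on all inputs, and
$$
\|f\|_K^2\le17N\,(2q)!\,(17kD^2)^{2q}.
$$
Since $D=O_M(k^{3/2})$ and $q=O_M(\sqrt k\log k)$, the right side is at most $N\exp(C_M\sqrt k\log^2k)$. ∎
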